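# A short proof of Tseng's stable recovery theorem for $\ell_1$-norm minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tseng bounded the $\ell_1$ and $\ell_2$ errors made by noise-constrained $\ell_1$-norm minimization in recovering an $N$-sparse representation from a dictionary of small mutual coherence $\mu$. His theorem allows the tolerance to fall below the noise level, at the price of a further dictionary-dependent constant. We derive the whole theorem, with its constants, from one entrywise bound on the Gram matrix. The proof uses no estimate of an inverse matrix, no series expansion, and no upper isometry bound. It holds under the weaker condition $\mu(2N-1)<1$.**

***Index Terms*—Basis pursuit, $\ell_1$-norm minimization, mutual coherence, sparse representation, stable recovery.**

## I. Introduction

Let $\Phi=[\phi_1\cdots\phi_m]\in\Re^{n\times m}$ have columns of unit Euclidean length, with mutual coherence
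$$\mu:=\max_{i\ne j}|\phi_i^T\phi_j|.$$
Suppose that $\alpha^o\in\Re^m$ has $N\ge1$ nonzero entries and that $y$ is a noisy observation of $\Phi\alpha^o$, with noise level $\epsilon:=\|y-\Phi\alpha^o\|_2$. A standard way to estimate $\alpha^o$ is to fix a tolerance $\delta\ge0$ and solve
$$\min_{\alpha\in\Re^m}\|\alpha\|_1\quad\text{subject to}\quad\|\Phi\alpha-y\|_2\le\delta.\tag{1}$$
We assume that (1) is feasible, which is automatic when $\delta\ge\epsilon$, and write $\alpha^\delta$ for any solution. How far can $\alpha^\delta$ be from $\alpha^o$?

For $\delta\ge\epsilon$ and $\mu(4N-1)<1$, Donoho, Elad, and Temlyakov [6, Theorem 3.1] proved that
$$\|\alpha^\delta-\alpha^o\|_2^2\le\frac{(\epsilon+\delta)^2}{1-\mu(4N-1)}.\tag{2}$$
The main theorem of Tseng [9, Theorem 1] bounds both the $\ell_1$ and the $\ell_2$ error, also covers $\delta<\epsilon$, and assumes only that
$$\mu(N-1)<1,\qquad \rho\mu N<1,\qquad\text{where }\ \rho:=\frac{1+\mu^2(N-1)}{1-\mu(N-1)}.\tag{3}$$
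Its proof inverts the Gram matrix on the support of $\alpha^o$ and estimates the inverse by a Neumann series.

Cai, Wang, and Xu [3] later gave a shorter argument for $\delta\ge\epsilon$ under the condition $\mu(2N-1)<1$, and showed that this condition is sharp. See [8], [11], [12] for extensions and refinements. Their argument uses a two-sided isometry estimate and, as explained in Section III, does not reproduce Tseng's constants. In the Lasso literature, van de Geer and Bühlmann [10], following [1], relate coherence to restricted eigenvalues by a projection argument. These two arguments are the closest to ours.

In this paper we prove [9, Theorem 1] in full, for both $\delta\ge\epsilon$ and $\delta<\epsilon$, assuming only $\mu(2N-1)<1$. Two one-line estimates, (10) and (11) below, replace all of the matrix analysis in Tseng's proof. His separate results on support identification and greedy algorithms are not considered.

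The ingredients have earlier sources:

- Lemma 1 is the bilinear form of an inequality used in [6], [9].
- The passage from minimality to the cone inequality (9) goes back to [5], [7].
- Pairing the image of the error with the image of its main part is done in [3], [4]. Dividing by the length of the latter image is the projection idea of [1], [10].
- The feasible point used when $\delta<\epsilon$, and the final step from the $\ell_1$ to the $\ell_2$ error, are taken from [9]. The former is related to the quotient property [2], [13].

Our contribution is to arrange them so that a single inequality about $\Phi$ gives the entire theorem with no loss in the constants.

## II. Notation and a Coherence Inequality

We write $\operatorname{supp}(\alpha):=\{j\mid\alpha_j\ne0\}$ and $\|\alpha\|_0:=|\operatorname{supp}(\alpha)|$. The columns of $\Phi$ indexed by $\mathcal K$ form the matrix $\Phi_{\mathcal K}$. For $\delta<\epsilon$, Tseng's theorem is stated in terms of
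$$L_k:=\max_{\operatorname{rank}\Phi_{\mathcal K}=|\mathcal K|\le k}\ \max_{\|z\|_2=1}\|(\Phi_{\mathcal K}^T\Phi_{\mathcal K})^{-1}\Phi_{\mathcal K}^Tz\|_1.$$
If $\beta$ is supported on one of these sets $\mathcal K$, the matrix in this definition sends $\Phi\beta$ to $(\beta_j)_{j\in\mathcal K}$. Therefore
$$\|\beta\|_1\le L_k\|\Phi\beta\|_2.\tag{4}$$

Coherence enters the proof only through the following lemma.

*Lemma 1:* For all $d,e\in\Re^m$,
$$(\Phi d)^T\Phi e\ \ge\ (1+\mu)\,d^Te-\mu\|d\|_1\|e\|_1.\tag{5}$$

*Proof:* Every entry of $B:=\Phi^T\Phi-(1+\mu)I$ lies in $[-\mu,\mu]$, so $d^TBe\ge-\mu\sum_{i,j}|d_i||e_j|$. ■

## III. Stable Recovery from $\ell_1$-Minimization

*Theorem 1:* Assume $N\ge1$ and $\mu(N-1)<1$, and let
$$\kappa:=\sqrt{\frac{N}{1-\mu(N-1)}},\qquad \lambda_\delta:=\begin{cases}L_{\|\alpha^\delta\|_0+N}&\text{if }\delta<\epsilon,\\ 0&\text{if }\delta\ge\epsilon.\end{cases}$$
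If $r$ satisfies $\mu\kappa^2\le r<1$, then
$$\|\alpha^\delta-\alpha^o\|_1\le C(\epsilon+\delta),\tag{6}$$
$$\|\alpha^\delta-\alpha^o\|_2^2\le(1+\mu C^2)\frac{(\epsilon+\delta)^2}{1+\mu},\tag{7}$$
where
$$C:=\kappa+\frac{1+r}{1-r}(\lambda_\delta+\kappa).\tag{8}$$

Under (3) we may take $r=\rho\mu N$, because $\rho\mu N=(1+\mu^2(N-1))\mu\kappa^2\ge\mu\kappa^2$. Our $\kappa$ is Tseng's $\sqrt N\vartheta$, so (6) and (7) are then exactly the two conclusions (14) and (15) of [9, Theorem 1].

*Proof:* Let $h:=\alpha^\delta-\alpha^o$ and $\eta:=\epsilon+\delta$, so that $\|\Phi h\|_2\le\eta$. We may assume $h\ne0$. Write $h=u+v$, with $u$ supported on $\operatorname{supp}(\alpha^o)$ and $v$ on its complement.

First, $\|\alpha^\delta\|_1\le\|\alpha^o\|_1+\lambda_\delta\eta$. For $\delta\ge\epsilon$ this holds because $\alpha^o$ is feasible for (1). For $\delta<\epsilon$, expand $\Phi h$ in a basis selected from the at most $\|\alpha^\delta\|_0+N$ columns indexed by $\operatorname{supp}(h)$, say $\Phi h=\Phi\beta$. Then $\alpha^o+\beta$ is feasible, since it has the same image as $\alpha^\delta$, and $\|\beta\|_1\le\lambda_\delta\eta$ by (4). This gives the claim. Since
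$$\|\alpha^\delta\|_1=\|\alpha^o+u\|_1+\|v\|_1\ge\|\alpha^o\|_1-\|u\|_1+\|v\|_1,$$
we obtain
$$\|v\|_1\le\|u\|_1+\lambda_\delta\eta.\tag{9}$$

Next, let $t:=\|\Phi u\|_2$. By (5) for the pair $(u,u)$ and the inequality $\|u\|_1^2\le N\|u\|_2^2$,
$$t^2\ge\Big(\frac{1+\mu}{N}-\mu\Big)\|u\|_1^2,\qquad\text{that is,}\qquad\|u\|_1\le\kappa t.\tag{10}$$
By the Cauchy–Schwarz inequality and (5) for the pair $(u,v)$, where $u^Tv=0$,
$$t^2=(\Phi u)^T\Phi h-(\Phi u)^T\Phi v\le t\eta+\mu\|u\|_1\|v\|_1\le t\,(\eta+\mu\kappa\|v\|_1).\tag{11}$$
Thus $t\le\eta+\mu\kappa\|v\|_1$, which is also true if $t=0$, and (10) gives
$$\|u\|_1\le\kappa\eta+r\|v\|_1.\tag{12}$$

Substituting (12) into (9) gives $(1-r)\|v\|_1\le(\lambda_\delta+\kappa)\eta$. Hence $\|h\|_1\le\kappa\eta+(1+r)\|v\|_1\le C\eta$, which is (6). Finally, (5) for the pair $(h,h)$ gives $(1+\mu)\|h\|_2^2\le\eta^2+\mu\|h\|_1^2$, and (7) follows. ■

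This completes the proof of Tseng's theorem. For comparison with earlier bounds, we record what the smallest admissible $r$ gives.

*Corollary 1:* If $N\ge1$ and $\mu(2N-1)<1$, then
$$\|\alpha^\delta-\alpha^o\|_1\le\frac{2\sqrt{N(1-\mu(N-1))}+(1+\mu)\lambda_\delta}{1-\mu(2N-1)}\,(\epsilon+\delta),\tag{13}$$
$$\|\alpha^\delta-\alpha^o\|_2\le\frac{\sqrt{1+\mu}\,\big(1+\sqrt\mu\,\lambda_\delta\big)}{1-\mu(2N-1)}\,(\epsilon+\delta).\tag{14}$$

*Proof:* Let $q:=1-\mu(N-1)$ and $D:=q-\mu N=1-\mu(2N-1)>0$, and note that $q+\mu N=1+\mu$. With $r=\mu\kappa^2=\mu N/q<1$, formula (8) becomes $DC=2\sqrt{Nq}+(1+\mu)\lambda_\delta$. This proves (13). Since $D^2+4\mu Nq=(1+\mu)^2$, the triangle inequality in $\Re^2$ gives
$$D\sqrt{1+\mu C^2}=\big\|\big(D,\ 2\sqrt{\mu Nq}+\sqrt\mu\,(1+\mu)\lambda_\delta\big)\big\|_2\le(1+\mu)\big(1+\sqrt\mu\,\lambda_\delta\big).$$
Now (14) follows from (7). ■

The following remarks relate the proof and the bounds to earlier ones.

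1. Tseng [9] also arrives at (12), with $r=\rho\mu N$. To do so, he bounds the entries of all powers of the off-diagonal part of a Gram submatrix by induction, and sums the Neumann series. He then bounds the $\ell_1$ operator norm of the inverse times a cross-Gram matrix, and estimates a pseudo-inverse through the singular value decomposition. Lines (10) and (11) replace these four steps. The factor $1+\mu^2(N-1)$ in (3) arises from the series estimate and is no longer needed.

2. The argument of [3], as set out in [12, Lemma 3], starts from the same inner product as (11). It bounds $\|\Phi u\|_2$ both above and below in terms of $\|u\|_2$, and reaches
$$\|u\|_2\le\frac{\sqrt{1+\mu(N-1)}\,\|\Phi h\|_2+\mu\sqrt N\,\|v\|_1}{1-\mu(N-1)}.$$
This yields (12) only with $\kappa\eta$ multiplied by $\sqrt{(1+\mu(N-1))/(1-\mu(N-1))}$, which is too weak for Tseng's theorem. For example, when $N=2$, $\mu=0.1$ and $\delta\ge\epsilon$, the resulting $\ell_1$ constant is about $4.24$. Tseng's is about $3.84$, and that of (13) is about $3.83$. In (11) the factor $\|\Phi u\|_2$ cancels, which removes both the upper estimate and this loss.

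3. For $\delta\ge\epsilon$, Theorem 1 can also be assembled from [10, Corollaries 3.1 and 4.1], a lower eigenvalue bound, the cone inequality, and the last step of our proof. That route passes through a mixed operator norm, a restricted regression constant, and a restricted eigenvalue. The last two are defined on a cone, to which $h$ need not belong when $\delta<\epsilon$. Our derivation of (12) needs none of these quantities and is valid for every $h$ with $\|\Phi h\|_2\le\eta$. The extra term in (9) therefore requires no further argument.

4. For $\delta\ge\epsilon$, the constant in (14) is $\sqrt{1+\mu}/(1-\mu(2N-1))$, whereas [3, Theorem 2.1] has $\sqrt{3(1+\mu)}/(1-\mu(2N-1))$. Also, (14) implies (2) wherever the latter applies, because
$$(1-\mu(2N-1))^2=(1+\mu)(1-\mu(4N-1))+4\mu^2N^2.$$

When $\delta\ge\epsilon$, the proof applies to every feasible point $\alpha$ of (1) with $\|\alpha\|_1\le\|\alpha^o\|_1$. The next example shows that, within this class, both constants in Corollary 1 are attained when $\mu=1/n$ and $n\ge2N$. We do not claim that they are attained by exact minimizers.

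*Example 1:* Let $n\ge2N$ and $m=n+1$. Let $\phi_1,\dots,\phi_m$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\phi_i^T\phi_j=-1/n$ for $i\ne j$. Then $\mu=1/n$, and (5) is an equality for nonnegative $d$ and $e$.

Let $\alpha^o$ equal $-1/N$ in its first $N$ coordinates, and let $\alpha$ equal $1/(m-N)$ in its last $m-N$ coordinates, with all other entries zero. Both vectors have $\ell_1$-norm $1$. The vector $h=\alpha-\alpha^o$ is nonnegative and satisfies
$$\|h\|_1=2,\qquad\|h\|_2^2=\frac{m}{N(m-N)},\qquad\|\Phi h\|_2^2=\frac{(m-2N)^2}{nN(m-N)}.$$
Take $y=\Phi(\alpha+\alpha^o)/2$ and $\delta=\epsilon=\|\Phi h\|_2/2$, so that $\alpha$ is feasible. Since $1-\mu(2N-1)=(m-2N)/n$ and $1-\mu(N-1)=(m-N)/n$, both (13) and (14) hold with equality when $\alpha$ replaces $\alpha^\delta$.
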